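# The Trade-Off between Sampling Period and Time-Varying Lipschitz Uncertainty in the Dwell-Time Stabilisation of Generic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much uncertainty can be tolerated when a nominally linear system with $n$ states is stabilised by dwell-time switching from $m$ sampled outputs. The modes satisfy a generic Lie-algebraic condition, the sampling instants are known in advance, and the unknown Lipschitz nonlinearities may depend on time. We give a necessary and sufficient condition for stabilisability in terms of the Floquet exponents of periodic switching signals. Under this condition, we define a constant $\Theta_m$ by distributing the unstable exponents among the outputs. We construct an observer-based switching law that tolerates the Lipschitz constant $\exp(-\Theta_m h+o(h))$ at sampling period $h\to\infty$. We prove that no deterministic law achieves a better exponent if $m=1$, if $m\ge n-1$, if $n\le4$, or if a divisibility or a domination condition holds. In the remaining cases, the exponent is determined within a factor of two. The same statements hold for the growth of the optimal disturbance gain. Two examples are solved in closed form.

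## 1. Introduction

A switched system with unstable modes can often be stabilised by a suitable choice of the switching signal. Lyapunov-Metzler inequalities are a standard design tool for this purpose (Geromel and Colaneri, 2006), and sampled-data implementations have also been studied (Hetel and Fridman, 2013). Recently, Katz et al. (2025) combined dwell-time constraints, sampled outputs and unknown Lipschitz nonlinearities. Their matrix inequalities certify stability when the sampling period $h$ and the Lipschitz constant $\kappa$ are small enough. These conditions are only sufficient, and they leave open which pairs $(h,\kappa)$ can be handled by some switching law.

We address this question in the regime of slow sampling. We assume that the traceless parts of the modes generate the Lie algebra $\mathfrak{sl}_n(\mathbb R)$, that the sampling instants are known in advance, and that the nonlinearities may depend on time. For a stabilisable system with a single output, we show that the largest Lipschitz constant tolerated by any deterministic law is

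$$\kappa^*(h)=e^{-Hh+o(h)}.$$

Here $H$ is the infimum of the sum of the positive Floquet exponents over an explicitly described class of periodic signals. Thus an entropy limits the sampling period, although the measurements are exact and there is no communication channel. With $m$ outputs, $H$ is replaced by the value $\Theta_m$ of a load-balancing problem. We prove that $\Theta_m$ is always achievable, that it is optimal under a divisibility or a domination condition, and that it is always within a factor of two of the optimum.

We also show that Lyapunov-Metzler inequalities cannot detect this trade-off. Whenever they are feasible, a periodic signal stabilises the system without any measurement. Our results cover the systems for which measurements are indispensable.

Section 2 formulates the problem and Section 3 states the main result. Section 4 establishes the required properties of periodic switching. Section 5 designs the switching law, and Section 6 proves the limitation for arbitrary laws. Section 7 presents examples. Section 8 discusses related work and open questions.

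**Notation.** We write $[\ell]=\{1,\dots,\ell\}$ and $a^+=\max(a,0)$. The vectors $\mathbf e_i$ form the standard basis, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are entrywise. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. The singular values of a linear map $G$ are $\varsigma_1(G)\ge\varsigma_2(G)\ge\cdots$. Its restriction to a subspace $V$ is $G|_V$. Its $d$-th exterior power is $\wedge^dG$, so that $\|\wedge^dG\|=\varsigma_1(G)\cdots\varsigma_d(G)$. A flag is a chain of subspaces of dimensions $1,\dots,n$. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, never depend on $h$, $\kappa$, time or the switching signal.

## 2. Problem Formulation

For $x\in\mathbb R^n$, $n\ge2$, consider

$$
\begin{aligned}
\dot x(t)&=A_{\sigma(t)}x(t)+b(t)+f_{\sigma(t)}(t,x(t)),\\
y(t)&=Dx(s_k),\qquad t\in[s_k,s_{k+1}).
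\end{aligned}\tag{1}
$$

The matrices $A_1,\dots,A_\ell$ and $D$ are known, and $m:=\operatorname{rank}D\ge1$. The initial state, the functions $f_i$ and the measurable, locally bounded disturbance $b$ are unknown. Switching affine terms correspond to $b(t)=b_{\sigma(t)}$. The sampling instants $0=s_0<s_1<\cdots$ tend to infinity and are known in advance.

Fix a dwell time $T>0$. A signal $\sigma\colon\mathbb R_{\ge0}\to[\ell]$ is *admissible* if its switching instants, together with $t_0=0$, satisfy $t_{j+1}-t_j\ge T$. We denote by $\Phi(t,s)$ the transition matrix of $\dot x=A_{\sigma(t)}x$.

A *switching law* chooses $\sigma$ on $[s_k,s_{k+1})$ as a function of $Dx(s_0),\dots,Dx(s_k)$, in such a way that $\sigma$ is admissible. No restriction is placed on its memory or regularity.

**Assumption 1.** The functions $f_i$ are measurable in $t$ and satisfy $f_i(t,0)=0$ and $\|f_i(t,x)-f_i(t,x')\|\le\kappa\|x-x'\|$.

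**Assumption 2.** The matrices $A_i^\circ:=A_i-\frac1n(\operatorname{tr}A_i)I$ generate the Lie algebra $\mathfrak{sl}_n(\mathbb R)$.

**Remark 1.** For $\ell\ge2$, Assumption 2 holds outside a proper algebraic subset of the tuples $(A_1,\dots,A_\ell)$, because $\mathfrak{sl}_n(\mathbb R)$ is generated by two elements (Kuranishi, 1951). We do not assume that any pair $(A_i,D)$ is observable. Katz et al. (2025) take $f_i$ independent of $t$. Their stability proof only uses $\|f_i\|\le\kappa\|x\|$, so it applies to the whole class in Assumption 1.

We seek an estimate

$$\|x(t)\|\le Me^{-\alpha t}\|x(0)\|+\gamma\sup_{s\le t}\|b(s)\|,\qquad t\ge0,\tag{2}$$

with $M,\alpha,\gamma>0$ independent of $x(0)$, $b$ and the $f_i$. For periodic sampling, $s_k=kh$, we define two quantities:

- $\kappa^*(h)$ is the supremum of the $\kappa$ for which some law achieves (2) when $b=0$.
- $\gamma^*(h)$ is the infimum of the $\gamma$ for which some law achieves (2) when all $f_i=0$.

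**Objective 1.** Decide when $\kappa^*(h)>0$.

**Objective 2.** Determine the exponential rates of $\kappa^*(h)$ and $\gamma^*(h)$ as $h\to\infty$, and construct a law that attains them.

## 3. Main result

### 3.1 The sampling exponent

A *word* $w$ is a finite sequence of modes $i_1,\dots,i_N$ with durations $\tau_1,\dots,\tau_N\ge T$. Set

$$|w|=\sum_j\tau_j,\qquad G_w=e^{A_{i_N}\tau_N}\cdots e^{A_{i_1}\tau_1},\qquad \hat G_w=(\det G_w)^{-1/n}G_w .$$

The *Floquet exponents* $\lambda_1(w)\ge\dots\ge\lambda_n(w)$ are the numbers $|w|^{-1}\ln|\mu|$, where $\mu$ runs over the eigenvalues of $G_w$.

The pairs $(\hat G_w,|w|)$ form a subsemigroup of $SL_n(\mathbb R)\times\mathbb R$. We call $w$ *regular* if its pair is an interior point of this semigroup. Regular words exist by Lemma 1 below.

Let $d$ be the smallest $j<n$ such that $\lambda_j(w)>\lambda_{j+1}(w)$ for every regular word, and let $d=n$ if there is no such $j$. Let $J\subset\mathbb R^d$ be the closed convex hull of all permutations of the vectors $(\lambda_1(w),\dots,\lambda_d(w))$, over all words $w$. The set $J$ is compact, since $|\lambda_i(w)|\le\bar a:=\max_j\|A_j\|$.

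The stabilisability condition will be

$$\lambda_d(w)<0\quad\text{for some word }w.\tag{3}$$

When (3) holds, define

$$H=\inf\Big\{\sum_{i=1}^n\lambda_i(w)^+:\ \lambda_d(w)<0\Big\}$$

and

$$\mathcal L_m(\nu)=\max_{r\in[m]}\ \sum_{\substack{1\le i<d\\ i\equiv r\ (\mathrm{mod}\ m)}}\nu_i^+,\qquad 
\Theta_m=\min\{\mathcal L_m(\nu):\ \nu\in J,\ \nu_d\le0\}.\tag{4}$$

In (4), one exponent is reserved for contracting the state. The other $d-1$ are distributed among the $m$ outputs, and the largest load is minimised.

We call the system *dominated* if, for some $c>0$, all admissible signals satisfy

$$\|\wedge^d\Phi(t,0)\|\ge c\,\|\wedge^d\Phi(t,s)\|\,\|\wedge^d\Phi(s,0)\|,\qquad0\le s\le t.\tag{5}$$

This is automatic when $d=n$, because determinants are multiplicative.

**Theorem 1.** *Consider (1) under Assumptions 1 and 2.*

*I. If (3) fails, some initial state is not driven to zero by any admissible signal, even when $b=0$ and all $f_i=0$. If (3) holds, then $\kappa^*(h)>0$ and $\gamma^*(h)<\infty$ for every $h>0$.*

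*II. If $\lambda_1(w)<0$ for some word, which is condition (3) when $d=1$, then $\kappa^*(h)$ and $\gamma^*(h)$ lie between positive constants independent of $h$.*

*III. Let (3) hold, let $d\ge2$, and set $p=\min(m,d-1)$. As $h\to\infty$, all limit points of $-h^{-1}\ln\kappa^*(h)$ and of $h^{-1}\ln\gamma^*(h)$ lie in $[H/p,\Theta_m]$. Moreover, $\Theta_m\le2H/p$.*

*IV. In the setting of III, suppose that $p$ divides $d-1$ or that the system is dominated. Then*

$$\lim_{h\to\infty}\frac1h\ln\frac1{\kappa^*(h)}=\lim_{h\to\infty}\frac1h\ln\gamma^*(h)=\Theta_m.\tag{6}$$

*If $p$ divides $d-1$, then $\Theta_m=H/p$.*

The proof is completed at the end of Section 6.

**Remark 2.** The additional hypothesis in IV always holds if $m=1$, if $m\ge n-1$, or if $n\le4$. When (6) holds with $\Theta_m>0$, the maximum sampling period $h^*(\kappa):=\sup\{h:\kappa^*(h)>\kappa\}$ satisfies

$$h^*(\kappa)\sim\frac{\ln(1/\kappa)}{\Theta_m},\qquad\kappa\to0.$$

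The right-hand side depends on $D$ only through its rank. If $H>0$, measuring the full state instead of one scalar output asymptotically multiplies $h^*$ by the integer $d-1$.

### 3.2 Relation with Lyapunov-Metzler inequalities

The dwell-time Lyapunov-Metzler inequalities of Katz et al. (2025) imply, after dropping positive semidefinite terms, that

$$A_i^\top X_i+X_iA_i+\sum_{j\ne i}\Pi_{ij}(Y_j-X_i)+2\alpha X_i\prec0,\qquad i\in[\ell],\tag{7}$$

where $X_i\succ0$, $\alpha>0$, $\Pi_{ij}\ge0$ for $i\neq j$, and $Y_j=e^{2\alpha T}e^{A_j^\top T}X_je^{A_jT}$. The next observation is the dwell-time counterpart of a discrete-time result of Fiacchini et al. (2016).

**Proposition 1.** *If (7) is feasible, then $\lambda_1(w)<0$ for some word $w$.*

*Proof.* Write $\Phi=\Phi(t,0)$ and $U(t)=\operatorname{tr}(\Phi^\top X_{\sigma(t)}\Phi)$. After each dwell interval, keep the current mode $i$ as long as $\operatorname{tr}(\Phi^\top(Y_j-X_i)\Phi)\ge0$ for all $j\ne i$. Then switch to a mode $j$ for which this trace is non-positive.

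Outside the dwell intervals, (7) gives $\dot U\le-2\alpha U$. Across a switch and the subsequent dwell interval, $U$ is multiplied by at most $e^{-2\alpha T}$. Hence $\|\Phi(t,0)\|<1$ at some time $t$ that is at least $T$ after the last switch. The signal on $[0,t)$ is the required word. ∎

Systems satisfying (7) therefore fall under case II of Theorem 1. The periodic signal may tolerate a smaller $\kappa$ than a feedback law does, but its margin does not depend on $h$.

## 4. Periodic switching on a leading subspace

We show that there is a $d$-dimensional subspace on which switching can produce any rotation, and can approximate any vector of exponents in $J$. Lemmas 1–5 are versions of facts from geometric control and from the theory of semigroups with non-empty interior (San Martin, 1993; San Martin and Tonelli, 1995). We give direct proofs, which also keep track of durations.

Let $S$ be the set of all $\hat G_w$, and let $S^\circ$ be the set of $\hat G_w$ with $w$ regular. Concatenating a regular word with any word gives a regular word. Hence $S^\circ$ is an open semigroup that is stable under multiplication by $S$ on either side.

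### 4.1 Steering and rotations

**Lemma 1.** *Regular words exist.*

*Proof.* The Lie algebra generated by the pairs $(A_i^\circ,1)$ in $\mathfrak{sl}_n\times\mathbb R$ projects onto $\mathfrak{sl}_n$. Its derived algebra is therefore $\mathfrak{sl}_n\times\{0\}$, so it is all of $\mathfrak{sl}_n\times\mathbb R$.

By the accessibility theorem (Sussmann and Jurdjevic, 1972), there is a sequence of modes for which the map $(\tau_1,\dots,\tau_N)\mapsto(\hat G_w,|w|)$ has a surjective differential at some point of $\mathbb R^N$. By analyticity, such points are dense. One of them lies in $(T,\infty)^N$. ∎

**Lemma 2.** *Let an open subsemigroup of $SL_k(\mathbb R)$ contain a matrix whose eigenvalues have moduli $\mu_1,\dots,\mu_k$. Then, for some $N\ge1$, it contains a diagonalisable matrix with eigenvalues $\mu_1^N,\dots,\mu_k^N$.*

*Proof.* The matrix is similar to a direct sum of companion matrices of powers of irreducible real polynomials. The roots of each block lie on one circle centred at zero. Move them slightly along that circle, symmetrically about the real axis, so that they become distinct and have arguments in $\pi\mathbb Q$. The perturbed matrix remains in the semigroup, and one of its powers has the stated form. ∎

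Call $q\in S^\circ$ *split* if its eigenvalues are positive and distinct. Split matrices exist by Lemma 2 and a further small perturbation. Let $F_q$ be the flag spanned by the eigenvectors of $q$, ordered by decreasing eigenvalue. Under iteration of $q$, it attracts an open dense set of flags.

**Lemma 3.** *If $q$ is split, every flag is mapped to $F_q$ by a regular word whose duration is bounded independently of the flag.*

*Proof.* For any flag $F$, the set $S^\circ F$ is open, so it meets the basin of $F_q$. The set $(S^\circ)^{-1}F_q$ is an open neighbourhood of $F_q$. We can therefore enter the basin, iterate $q$ until this neighbourhood is reached, and then move exactly to $F_q$.

By regularity, all flags near $F$ can be steered to $F_q$ in the same time. The claim follows from compactness of the flag manifold. ∎

Fix a split $q$, and let $V$ be the span of its first $d$ eigenvectors. Replacing $q$ by a nearby conjugate, we may assume that $D|_V$ has rank $\min(m,d)$. Choose coordinates in which

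$$V=\operatorname{span}\{\mathbf e_i:i\le d\},\qquad V\cap\ker D=\operatorname{span}\{\mathbf e_i:m<i\le d\},\tag{8}$$

and in which the remaining eigenvectors of $q$ span $V^\perp$. A change of coordinates alters $\kappa^*$ and $\gamma^*$ only by bounded factors. A *loop* is a word with $G_wV=V$.

**Lemma 4.** *For every $R\in SL(V)$, some regular loop acts on $V$ as a positive multiple of $R$. There is $T_0$ such that, for $R\in SO(V)$, its duration can be any prescribed number $t\ge T_0$.*

*Proof.* Let $\mathcal C$ be the set of flags that can be reached from every flag by a word. It is invariant under $S$. By Lemma 3, it contains the attracting flag of every split matrix. Define a *$j$-circle* to be the set of flags that agree with a given flag except possibly in the $j$-dimensional member.

Let $j<d$. By the definition of $d$ and Lemma 2, $S^\circ$ contains a diagonalisable matrix with positive eigenvalues whose $j$-th and $(j+1)$-th eigenvalues coincide. We may choose any basis of the plane spanned by the two corresponding eigenvectors, and then perturb the eigenvalues so that they decrease strictly. Thus $\mathcal C$ contains a whole $j$-circle.

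Every flag of $\mathcal C$ is the image under $S$ of a point of this circle, and invertible matrices map $j$-circles onto $j$-circles. Hence $\mathcal C$ contains the $j$-circle through each of its points, for every $j<d$.

Let $\mu_1>\dots>\mu_n$ be the eigenvalues of $q$. For $r=0,\dots,d-1$, let $F^r$ be the flag obtained from $F_q$ by shifting the first $d$ eigenvectors cyclically by $r$ places. A cyclic shift is a product of adjacent transpositions, so $F^r\in\mathcal C$. Choose $g_r,g_r'\in S$ with $g_rF^0=F^r$ and $g_r'F^r=F^0$.

In the eigenbasis of $q$, the matrix

$$\prod_{r=0}^{d-1}g_r'\,q^Ng_r$$

is upper triangular. Its $i$-th diagonal entry, for $i\le d$, is $c_i(\mu_1\cdots\mu_d)^N$, where $c_i\ne0$ does not depend on $N$. In the factor $r=0$, replace $q$ by $qe^{Z/N}$. Here $Z$ is diagonal and traceless, with $Z_{ii}+\ln|c_i|$ independent of $i\le d$. For large $N$ we have $qe^{Z/N}\in S^\circ$. After squaring, we obtain a regular loop whose restriction to $V$ has positive determinant and eigenvalues of equal modulus.

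Let $\Sigma\subset SL(V)\times\mathbb R$ consist of the pairs $(R,t)$ such that a regular loop of duration $t$ acts on $V$ as a positive multiple of $R$. This is an open semigroup. By the preceding paragraph and Lemma 2, its projection on $SL(V)$ contains the identity. Since $SL(V)$ is connected, the projection is all of $SL(V)$.

The set $\{t:(I,t)\in\Sigma\}$ is a non-empty open additive semigroup of positive numbers, so it contains a half-line. By openness and compactness, all $R\in SO(V)$ are realised within a bounded duration. Appending a loop that acts as a scalar on $V$ then gives every sufficiently large duration. ∎

### 4.2 Realisable exponents

By prolonging the first and last pieces of a signal, we can write

$$\Phi(t,0)=e^{-A_iT}G_w,\qquad \Phi(t,s)=e^{-A_iT}G_{w'}e^{-A_jT}\tag{9}$$

for suitable words and modes. Up to constants, singular value estimates for words thus extend to transition matrices.

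**Lemma 5.** *For every admissible signal, $\varsigma_i(\Phi(t,0)|_V)\ge c\,\varsigma_i(\Phi(t,0))$ for all $t\ge0$ and $i\in[d]$.*

*Proof.* The case $d=n$ is trivial, so let $d<n$. Denote by $\Delta(g)$ the leading $d\times d$ minor of $g$.

We first show that $\Delta\neq0$ on $S^\circ$. Near any of its zeros, $\Delta$ takes both signs, as is seen by perturbing the leading block and rescaling. A zero in $S^\circ$ would therefore give a path $g_s\in S^\circ$, $s\in[0,1]$, with $\Delta(g_0)<0<\Delta(g_1)$.

By the definition of $d$, the matrix $\wedge^d(q^Ng_s)$ has a simple eigenvalue of strictly largest modulus. This eigenvalue is real, non-zero and continuous in $s$, so its sign is constant. However, $\Delta(q)^{-N}\wedge^dq^N$ converges to the orthogonal projection on $\omega:=\mathbf e_1\wedge\dots\wedge\mathbf e_d$. For large $N$, the eigenvalue therefore has the sign of $\Delta(g_s)$ at $s=0$ and at $s=1$. This is a contradiction.

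Now take a box $\mathcal K\subset\mathbb R^{n\times n}$ centred at $I$, so small that positive multiples of $qK$ and $Kq$ lie in $S^\circ$ for all $K\in\mathcal K$. For any word,

$$\Delta(q)^2\,\Delta(K_1G_wK_2)=\Delta(qK_1G_wK_2q)\ne0,\qquad K_1,K_2\in\mathcal K.$$

The function $(K_1,K_2)\mapsto\Delta(K_1G_wK_2)$ thus has constant sign. It is affine in each entry separately, so its value at $(I,I)$ equals its mean over $\mathcal K^2$. Consequently,

$$|\Delta(G_w)|=\operatorname*{mean}_{\mathcal K^2}\big|\big\langle(\wedge^dK_1)^\top\omega,\ (\wedge^dG_w)(\wedge^dK_2)\omega\big\rangle\big|\ge c\,\|\wedge^dG_w\|.$$

The inequality holds because the mean is a norm of $\wedge^dG_w$. Indeed, the vectors $(\wedge^dK)\omega$ with $K\in\mathcal K$ span $\wedge^d\mathbb R^n$, and so do the vectors $(\wedge^dK)^\top\omega$.

It follows that

$$\prod_{i\le d}\varsigma_i(G_w|_V)\ge|\Delta(G_w)|\ge c\prod_{i\le d}\varsigma_i(G_w).$$

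Since $\varsigma_i(G_w|_V)\le\varsigma_i(G_w)$ for each $i$, the claim follows from (9). ∎

Let $\mathcal D$ be the set of $\nu\in\mathbb R^d$ for which some regular loop $w$ satisfies $G_w|_V=\operatorname{diag}(e^{\nu_i|w|})$.

**Lemma 6.** *The set $\mathcal D$ is a dense subset of $J$. For every admissible signal, the vector $(\ln\varsigma_i(\Phi(t,s)))_{i\le d}$ lies within distance $C$ of $(t-s)J$.*

*Proof.* Gelfand's formula, applied to exterior powers, shows that $\varsigma_i(G^N)^{1/N}$ tends to the $i$-th largest eigenvalue modulus of $G$. By Lemma 5 applied to the powers of a loop, its eigenvalues on $V$ are its $d$ largest in modulus. Hence $\mathcal D\subset J$. Concatenating powers of two diagonal loops shows that the closure of $\mathcal D$ is convex.

Given a word $w$, append a regular word of bounded duration that maps $G_wV$ back to $V$, using Lemma 3. By Lemma 5, the singular values of this loop on $V$ are within bounded factors of $\varsigma_1(G_w),\dots,\varsigma_d(G_w)$.

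Using a singular value decomposition and Lemma 4, add a loop of duration $T_0$ on each side so that the action on $V$ becomes diagonal. The singular values can be placed in any prescribed order, and squaring removes signs. Thus every permutation of $(\ln\varsigma_i(G_w))_{i\le d}$ lies within distance $C$ of $|w|\mathcal D$.

Together with (9), this proves the second claim. Applied to the powers of $w$, it shows that every permutation of $(\lambda_i(w))_{i\le d}$ lies in the closure of $\mathcal D$. By convexity, that closure is $J$. ∎

**Lemma 7.** *Let (3) hold, with $d\ge2$ and $p=\min(m,d-1)$. Then:*

*(a) $\Theta_m=\inf\{\mathcal L_m(\nu):\nu\in\mathcal D,\ \nu_d<0\}$, and $\Theta_1=H$.*

*(b) $\Theta_m\le\mathcal L_m(\nu)+C\nu_d^+$ for all $\nu\in J$.*

*(c) $\dfrac Hp\le\Theta_m\le\Big\lceil\dfrac{d-1}p\Big\rceil\dfrac H{d-1}$.*

*Proof.* By (3), some $\nu^0\in J$ has $\nu_d^0<0$. The function $\mathcal L_m$ is Lipschitz. Forming a convex combination of $\nu$ and $\nu^0$, with weight $\nu_d^+/(\nu_d^++|\nu_d^0|)$ on $\nu^0$, proves (b).

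Mixing a minimiser of (4) with a small multiple of $\nu^0$, and using the density of $\mathcal D$, gives the formula in (a). A word with $\lambda_d(w)<0$ is feasible for (4), so $\Theta_1\le H$. A loop realising $\nu\in\mathcal D$ with $\nu_d<0$ has $\lambda_d<0$ and $\sum_i\lambda_i^+=\mathcal L_1(\nu)$. Hence $H\le\Theta_1$.

Exactly $p$ of the sums in (4) are non-empty, which gives the lower bound in (c). For the upper bound, average a minimiser for $\Theta_1$ over the permutations of its first $d-1$ entries. Each of these entries is then at most $H/(d-1)$, and each sum has at most $\lceil(d-1)/p\rceil$ terms. ∎

## 5. Observer-based switching law design

**Theorem 2.** *Let Assumptions 1 and 2 and condition (3) hold, with $d\ge2$. For every $\varepsilon>0$ there is $h_0$ with the following property. If $h\ge h_0$ and the known sampling instants satisfy $s_{k+1}-s_k\le h$, then one switching law achieves (2) with*

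$$\kappa=e^{-(\Theta_m+\varepsilon)h}\qquad\text{and}\qquad\gamma=e^{(\Theta_m+\varepsilon)h}.$$

### 5.1 Observer and switching strategy

The law arranges the first $d-1$ coordinates of $V$ in $p$ queues. At each sample, the coordinates at the front of the queues are measured and rotated into the contracting coordinate. The other coordinates advance by one place. A perturbation is thus amplified only by the exponents of one queue before it is removed.

Choose $\eta>0$ with $(\Theta_m+\eta)(1+\eta)<\Theta_m+\varepsilon$. By Lemma 7(a), there is a regular loop with duration $\tau$ and matrix $G$ such that

$$G|_V=\operatorname{diag}(e^{\nu_i\tau}),\qquad\nu_d<0,\qquad\theta:=\mathcal L_m(\nu)\le\Theta_m+\eta.$$

Constants in this section may depend on this loop.

The eigenvalues of $G$ on $V$ are the $d$ largest. By the definition of $d$, all other eigenvalues have strictly smaller modulus. Hence $V$ has a $G$-invariant complement $W$, and $\|G^N|_W\|\le Ce^{\nu_dN\tau}$. Write $x=z+\zeta$, with $z\in V$ and $\zeta\in W$. By (8), there is a matrix $E$ such that $EDz=\sum_{i\le p}z_i\mathbf e_i$ for all $z\in V$.

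Discarding samples if necessary, we may assume that

$$\eta h\le s_{k+1}-s_k\le h':=(1+\eta)h.$$

The observer has a single scalar state $\varphi_k$, which estimates $z_d(s_k)$, with $\varphi_0=0$. At time $s_k$, form

$$v_k=Ey(s_k)+\varphi_k\mathbf e_d\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_p,\mathbf e_d\},$$

where $E$ is taken with range in $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_p\}$. Choose $R_k\in SO(V)$ with

$$R_kv_k=\|v_k\|\mathbf e_d,\qquad R_k\mathbf e_{i+p}=\mathbf e_i\quad(1\le i<d-p).\tag{10}$$

Such a rotation exists. The second condition leaves free an isometry between two subspaces of dimension $p+1\ge2$, so we can prescribe both the image of $v_k$ and the orientation.

On $[s_k,s_{k+1})$, apply the following words in order:

1. A loop of duration $T_0$ that acts on $V$ as $c_k'R_k$, with $c_k'>0$.
2. $N_k$ copies of the loop with matrix $G$.
3. A loop of duration in $[T_0,T_0+\tau)$ that acts on $V$ as $c_k''I$, with $c_k''>0$.

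For large $h$, Lemma 4 allows us to make the total duration exactly $s_{k+1}-s_k$. The signal is admissible because it is a concatenation of words. With $c_k=c_k'c_k''$, update the observer by

$$\varphi_{k+1}=c_ke^{\nu_dN_k\tau}\|v_k\|.\tag{11}$$

### 5.2 Stability analysis

*Proof of Theorem 2.* Let $z,\zeta$ denote the components of $x(s_k)$, and let $z',\zeta'$ denote those of $x(s_{k+1})$. Set

$$\rho=e^{\nu_d\eta h},\qquad \Gamma_i=e^{\nu_i^+h'}\ \ (i<d),\qquad\chi_k=\|\zeta\|+|z_d-\varphi_k|.$$

Let $\omega_k$ be the essential supremum of $\|b+f_\sigma\|$ along the solution on $[s_k,s_{k+1}]$.

The loops in steps 1 and 3 have bounded duration. Their matrices and inverses are therefore bounded, and so is $c_k$. For $t\in[s_k,s_{k+1}]$, the matrix $\Phi(s_{k+1},t)$ is the matrix of step 3, times $G^j$ with $0\le j\le N_k$, times a bounded matrix. Step 3 acts as a scalar on $V$. Variation of constants thus gives

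$$
\begin{aligned}
z_i'&=c_ke^{\nu_iN_k\tau}(R_kz)_i+O\big(\Gamma_i(\|\zeta\|+h\omega_k)\big),\qquad i<d,\\
z_d'&=c_ke^{\nu_dN_k\tau}(R_kz)_d+O(\rho\|\zeta\|+h\omega_k),\\
\|\zeta'\|&=O(\rho\|\zeta\|+h\omega_k).
\end{aligned}
$$

Coordinates $1,\dots,p$ and $d$ of $z-v_k$ are $O(\chi_k)$. By (10),

$$(R_kz)_i=\begin{cases}z_{i+p},&i<d-p,\\ O(\chi_k),&d-p\le i<d,\\ \|v_k\|+O(\chi_k),&i=d.\end{cases}$$

Put $\bar z_j=|z_j|$ for $j<d$, and $\bar z_j=0$ for $j\ge d$. Using (11), we obtain

$$
\begin{aligned}
|z_i'|&\le C\Gamma_i(\bar z_{i+p}+\chi_k+h\omega_k),\qquad i<d,\\
|z_d'|&\le C(\rho\|x(s_k)\|+h\omega_k),\\
\chi_{k+1}&\le C(\rho\chi_k+h\omega_k).
\end{aligned}\tag{12}
$$

The same computation, stopped at an intermediate time, yields

$$\sup_{[s_k,s_{k+1}]}\|x\|\le C\|x(s_k)\|+C\sum_{i<d}\Gamma_i(\bar z_{i+p}+\chi_k+h\omega_k).\tag{13}$$

For a constant $B>1$ to be chosen, introduce the weights

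$$\pi_i=B^i\prod_{\substack{1\le j<i\\ j\equiv i\ (\mathrm{mod}\ p)}}\Gamma_j\quad(i<d),\qquad\pi_*=B^de^{\theta h'},$$

and the Lyapunov function

$$U_k=\sum_{i<d}\pi_i|z_i|+|z_d|+\pi_*\chi_k\ \ge\ \|x(s_k)\|.$$

The residue classes modulo $p$ and modulo $m$ coincide on $[d-1]$. Therefore $\pi_i\Gamma_i\le\pi_*/B$ for all $i<d$. Also, $\pi_i\Gamma_i\le\pi_{i+p}/B$ whenever $i+p<d$. From (12) and (13),

$$U_{k+1}\le C(B^{-1}+\rho)U_k+Ch\pi_*\omega_k,\qquad
\sup_{[s_k,s_{k+1}]}\|x\|\le C(U_k+h\pi_*\omega_k),\tag{14}$$

with $C$ independent of $B$. Choose $B$, and then $h_0$, so that $C(B^{-1}+\rho)\le1/4$.

Suppose that $\|b\|\le\bar b$. Then $\omega_k\le\kappa\sup_{[s_k,s_{k+1}]}\|x\|+\bar b$. By the choice of $\eta$, we have $\kappa h\pi_*\to0$ as $h\to\infty$. For large $h$, the second inequality in (14) therefore gives $\omega_k\le C\kappa U_k+2\bar b$. The first inequality then gives

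$$U_{k+1}\le\tfrac12U_k+Ch\pi_*\bar b.$$

Since $U_0\le C\pi_*\|x(0)\|$ and $s_k\le kh'$, we conclude that

$$\|x(t)\|\le C\pi_*2^{-t/h'}\|x(0)\|+Ch\pi_*\bar b.$$

By causality, $\bar b$ may be replaced by $\sup_{s\le t}\|b(s)\|$. Finally, $Ch\pi_*\le e^{(\Theta_m+\varepsilon)h}$ for large $h$. ∎

**Remark 3.** Katz et al. (2025) allow the output $y(t)=D_{\sigma(t)}x(s_k)$. Parts III and IV of Theorem 1 remain valid for this model, with $D$ the matrix stacking all the $D_i$. Such an output reveals no more than $Dx(s_k)$. Conversely, for large $h$, the law can read all of $Dx(s_k)$ by starting each interval with a fixed loop that visits every mode and acts on $V$ as a positive scalar. Such a loop exists by Lemmas 3 and 4.

## 6. Limits of arbitrary switching laws

The following result requires only boundedness of each solution, without any uniformity.

**Theorem 3.** *Let Assumption 2 and condition (3) hold, with $d\ge2$ and $p=\min(m,d-1)$. Let $s_k=kh$, $h\ge2$, $b=0$ and $\kappa>0$. Suppose that some switching law keeps every solution of (1) bounded, for all $f_i$ satisfying Assumption 1. Then*

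$$\kappa\le h^Ce^{-hH/p}.$$

*If the system is dominated, then also $\kappa\le h^Ce^{-h\Theta_m}$. The constant $C$ does not depend on the law.*

*Proof.* The choice $f_i=\kappa x$ shows that $\kappa\le\bar a$. Set $\varepsilon=c\kappa\le1/2$, with $c$ small, and $L=\ln(1/\varepsilon)$. We may replace $D$ by an $m\times n$ matrix with orthonormal rows and the same kernel, since this carries the same information.

**Step 1: the nonlinearity can imitate a quantiser.** Let $\mathcal B$ be the ball in $V$ with centre $\mathbf e_1$ and radius $\varepsilon$. For $\xi\in\mathcal B$, generate a signal and the nominal solution $x(t)=\Phi(t,0)\xi$ by feeding the law with the following data $\hat y_k$.

Set $r_0=1$ and $\hat y_0=D\mathbf e_1$. For $k\ge1$, let $r_k$ be the power of two with $r_k\le\|x(kh)\|<2r_k$, and set

$$\hat y_k=\varepsilon r_k\Big\lfloor\frac{Dx(kh)}{\varepsilon r_k}\Big\rfloor,$$

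where the floor is taken entrywise.

These data are the exact outputs of a solution of (1). To see this, define

$$g_k=D^\top(\hat y_k-Dx(kh)),\qquad \tilde x(t)=x(t)+\sum_{k\ge0}(1-|t-kh|)^+g_k.$$

Then $D\tilde x(kh)=\hat y_k$. For $|t-kh|\le1$ we have $\|g_k\|\le C\varepsilon\|x(t)\|$. If $c$ is small enough, it follows that $\|\tilde x-x\|\le\|x\|/2$, and that $\psi:=\dot{\tilde x}-A_\sigma\tilde x$ satisfies $\|\psi\|\le\kappa\|\tilde x\|$ almost everywhere. Thus $\tilde x$ is the closed-loop solution for

$$f_i(t,v)=\psi(t)\,\frac{\tilde x(t)^\top v}{\|\tilde x(t)\|^2},$$

which satisfies Assumption 1.

Hence $\sup_kr_k<\infty$ for every $\xi$. Each pair $(r_k,\hat y_k)$ is a Borel function of $\xi$ with finitely many values. So there is $R$ for which $\mathcal B_R:=\{\xi:\sup_kr_k\le R\}$ has positive $d$-dimensional volume.

**Step 2: counting the possible data.** Call $(r_j,\hat y_j)_{j\le K}$ a *record* of length $K$. Its *cell* is the set of $\xi$ that produce it. A record determines the injective maps

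$$F_k=r_k^{-1}\Phi(kh,0)|_V,\qquad 0\le k\le K.$$

It also determines the $d\times d$ matrices $\Omega_0^+=\varepsilon^{-2}I$ and

$$
\begin{aligned}
\Omega_k^-&=\tfrac12\Omega_{k-1}^++F_k^\top F_k+\varepsilon^{-2}I,\\
\Omega_k^+&=\Omega_k^-+\varepsilon^{-2}F_k^\top D^\top DF_k.
\end{aligned}\tag{15}
$$

Note that $F_k$ and $\Omega_k^\pm$ depend only on $r_k$ and on the record of length $k-1$.

Let $v$ be the difference of two points in the same cell. Then $\|v\|\le2\varepsilon$, $\|F_kv\|\le4$ and $\|DF_kv\|\le\sqrt m\,\varepsilon$ for $1\le k\le K$. Summing a geometric series gives $v^\top\Omega_K^+v\le C$. Therefore

$$\operatorname{vol}(\text{cell})\le C(\det\Omega_K^+)^{-1/2}.\tag{16}$$

In the same way, $v^\top\Omega_k^-v\le C$ if the two points share only $r_k$ and the record of length $k-1$.

Given the record of length $k-1$, there are at most $Ch$ possible values of $r_k$, because $|\ln(r_k/r_{k-1})|\le\bar ah+C$. Given also $r_k$, the vector $\varepsilon^{-1}DF_k\xi$ lies in a translate of the image of a ball of radius $C$ under

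$$Q_k:=\varepsilon^{-1}DF_k(\Omega_k^-)^{-1/2}.$$

This ellipsoid meets at most $C\prod_i(1+\varsigma_i(Q_k))$ unit lattice cubes. The number of possible values of $\hat y_k$ is thus at most

$$C\det(I+Q_k^\top Q_k)^{1/2}=C\Big(\frac{\det\Omega_k^+}{\det\Omega_k^-}\Big)^{1/2}.$$

Assign to each record of length $K$ the weight

$$\prod_{k=1}^K\frac1{Ch}\Big(\frac{\det\Omega_k^-}{\det\Omega_k^+}\Big)^{1/2}.$$

For a suitable $C$, induction on $K$ shows that these weights sum to at most one. Hence some cell meets $\mathcal B_R$ in a set whose volume is at least its weight times $\operatorname{vol}(\mathcal B_R)$.

Fix such a record. It satisfies $r_K\le R$. Comparing with (16) and rearranging the product gives

$$\sum_{k=1}^KI_k\le CK\ln h+o(K),\qquad I_k:=\frac12\ln\frac{\det\Omega_k^-}{\det\Omega_{k-1}^+}.\tag{17}$$

Here and below, $o(\cdot)$ refers to $K\to\infty$ with $h$, $\kappa$ and the law fixed.

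**Step 3: the effect of one sample.** For $\Omega\succ0$, let $u_k(\Omega)\in\mathbb R^d$ have entries $-\ln\varsigma_i(F_k\Omega^{-1/2})$. The numbers $e^{2u_k(\Omega)_i}$ are the eigenvalues, in increasing order, of

$$(F_k^\top F_k)^{-1/2}\,\Omega\,(F_k^\top F_k)^{-1/2}.$$

Set $u_k^\pm=u_k(\Omega_k^\pm)$ and $\delta_k=u_k^+-u_k^-\ge0$.

Since $\Omega_k^-\succeq F_k^\top F_k$, we have $u_k^-\ge0$. A point $\xi$ of the cell satisfies $\xi^\top\Omega_k^-\xi\ge\varepsilon^{-2}/4$ and $\|F_k\xi\|\le2$. Hence $u_{k,d}^-\ge L-\ln4$.

The positive semidefinite matrix $\Omega_k^+-\Omega_k^-$ has rank at most $m$ and is bounded above by $\varepsilon^{-2}F_k^\top F_k$. Weyl's inequalities give

$$u_{k,i}^+\le u_{k,i+m}^-\quad(i+m\le d),\qquad e^{2u_{k,i}^+}\le e^{2u_{k,i}^-}+e^{2L}.$$

Put $\beta_i=\min(u_{k,i}^-,L)$ for $i\le d$, and $\beta_i=L$ for $i>d$. Treating the cases $u_{k,i}^-\ge L$ and $u_{k,i}^-<L$ separately, we find

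$$\delta_{k,i}\le\beta_{i+m}-\beta_i+1.$$

These bounds telescope along each residue class modulo $m$, and $0\le\beta_i\le L$. The average $\bar\delta:=K^{-1}\sum_{k=1}^K\delta_k$ therefore satisfies

$$\bar\delta\ge0,\qquad\bar\delta_d\le C,\qquad\mathcal L_m(\bar\delta)\le L+C.\tag{18}$$

**Step 4: the general bound.** By (15), $\Omega_K^+\succeq I+F_K^\top F_K$. Using (17) and (18),

$$
\begin{aligned}
\sum_{i\le d}\big(\ln\varsigma_i(F_K)\big)^+&\le\tfrac12\ln\det\Omega_K^+=dL+\sum_{k=1}^KI_k+K\sum_{i\le d}\bar\delta_i\\
&\le K(pL+C\ln h)+o(K).
\end{aligned}
$$

Testing $F_K$ on a point of the cell gives $\varsigma_d(F_K)\le4$. By Lemmas 5 and 6, there is $\nu\in J$ with

$$Kh\nu_i\le\ln\varsigma_i(F_K)+\ln R+C,\qquad i\in[d].$$

Thus $\nu_d\le o(1)$ and $h\mathcal L_1(\nu)\le pL+C\ln h+o(1)$. Applying Lemma 7(a,b) with $m=1$ and letting $K\to\infty$, we obtain $hH\le pL+C\ln h$. This is the first claim.

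**Step 5: the dominated case.** Let $M_k$ be the restriction of $\Phi(kh,(k-1)h)$ to $\Phi((k-1)h,0)V$. By multiplicativity of $d$-dimensional volume, Lemma 5 and (5),

$$\prod_{i\le d}\varsigma_i(M_k)\ge c\,\frac{\|\wedge^d\Phi(kh,0)\|}{\|\wedge^d\Phi((k-1)h,0)\|}\ge c\,\|\wedge^d\Phi(kh,(k-1)h)\|.$$

Restriction does not increase singular values. Each $\varsigma_i(M_k)$ is therefore within a bounded factor of $\varsigma_i(\Phi(kh,(k-1)h))$. By Lemma 6, the vector $\ln\varsigma(M_k)$ lies within distance $C$ of $hJ$.

We now use the Gel'fand–Naimark theorem (Bhatia, 1997, Theorem III.4.5). It states that, for invertible maps $X,Y$ between $d$-dimensional Euclidean spaces, $\ln\varsigma(XY)-\ln\varsigma(Y)$ is a convex combination of permutations of $\ln\varsigma(X)$.

Apply it with $X=M_k$ and $Y=F_{k-1}(\Omega_{k-1}^+)^{-1/2}$, each regarded as a map onto its range. Since $J$ is convex and invariant under permutations, the vector

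$$u_{k-1}^+-u_k(\Omega_{k-1}^+)+\ln(r_k/r_{k-1})\,\mathbf 1$$

lies within distance $C$ of $hJ$. Summing over $k$, we find $\nu\in J$ with

$$Kh\nu\le u_0^+-u_K^++K\bar\delta+\sum_{k=1}^K\big(u_k^--u_k(\Omega_{k-1}^+)\big)+(\ln R+CK)\mathbf 1.\tag{19}$$

Here $u_0^+=L\mathbf 1$ and $u_K^+\ge0$. Since $\Omega_k^-\succeq\frac12\Omega_{k-1}^+$, every entry of $u_k^--u_k(\Omega_{k-1}^+)$ is at least $-\frac12\ln2$. These entries sum to $I_k$, so each is at most $I_k+C$. Thus (17) and (19) give

$$h\nu\le\bar\delta+(C\ln h+o(1))\mathbf 1.$$

By (18), we have $h\nu_d\le C\ln h+o(1)$ and $h\mathcal L_m(\nu)\le L+C\ln h+o(1)$. Applying Lemma 7(b) and letting $K\to\infty$, we obtain $h\Theta_m\le L+C\ln h$. This is the second claim. ∎

*Proof of Theorem 1.* We begin with a small-gain observation. Suppose that a law achieves (2) with gain $\gamma$ when all $f_i=0$. Take $\kappa=1/(2\gamma)$ and regard $f_\sigma(t,x(t))$ as the disturbance. Then

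$$\sup_{s\le t}\|x(s)\|\le M\|x(0)\|+\tfrac12\sup_{s\le t}\|x(s)\|.$$

So the same law keeps all solutions bounded for $b=0$ and this value of $\kappa$.

I. Suppose that some non-zero $\xi\in V$ is driven to zero. Then $\varsigma_d(\Phi(t,0)|_V)\to0$. By Lemmas 5 and 6, $J$ contains a vector with a negative entry, which implies (3).

Conversely, let (3) hold. If $d\ge2$, Theorem 2 applied with $\max(h,h_0)$ covers every period $h$. The case $d=1$ follows from II.

II. Repeating $w$ periodically gives an exponentially stable linear system. By Grönwall's inequality, (2) holds with some $\kappa>0$ and $\gamma<\infty$, and no sample is used. In the other direction, the choice $f_i=\kappa x$ gives $\kappa^*\le\bar a$. The small-gain observation then gives $\gamma^*\ge1/(2\bar a)$.

III and IV. Theorem 2 bounds both exponents above by $\Theta_m$. Theorem 3 and the small-gain observation bound both below by $H/p$, and by $\Theta_m$ in the dominated case. Lemma 7(c) gives $\Theta_m\le2H/p$, with $\Theta_m=H/p$ when $p$ divides $d-1$. ∎

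## 7. Examples

In both examples all modes have positive trace. No single signal can then stabilise all initial states, and (7) is infeasible by Proposition 1.

We use the following test for $d=n$. Suppose that $S$ contains $e^{-tA_i^\circ}$ for all $i$ and all $t\ge T$. Then $S$ is a group, so $I\in S^\circ$. Hence $d=n$, and the system is dominated.

**Example 1. (Two unstable foci.)** Let $T\le\pi/2$, $0<a<(\ln4)/\pi$, and

$$A_1=\begin{bmatrix}a&-2\\ 1/2&a\end{bmatrix},\qquad A_2=\begin{bmatrix}a&-1/2\\ 2&a\end{bmatrix}.$$

The matrices $A_1^\circ,A_2^\circ$ span the off-diagonal matrices, so Assumption 2 holds. Since $e^{2\pi A_i^\circ}=I$, we have $d=2$.

Applying each mode for time $\pi/2$ gives $G_w=-e^{a\pi}\operatorname{diag}(1/4,4)$, whose exponents are $a\pm(\ln4)/\pi$. So (3) holds, and $J$ is a segment of the line $\nu_1+\nu_2=2a$ that contains $(2a,0)$. For every $D\ne0$,

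$$\kappa^*(h)=e^{-2ah+o(h)},\qquad h^*(\kappa)\sim\frac{\ln(1/\kappa)}{2a}.$$

This example also shows that advance knowledge of the sampling instants cannot be dropped in general. Take $D=[1\ \ 0]$, $b=0$ and $f_i=0$, and suppose that each instant is revealed only when it occurs.

Both modes rotate the state in the same direction, with angular speed in $[1/2,2]$. Along the closed loop started at $\mathbf e_1$, sample at the successive zeros of $D\Phi(t,0)\mathbf e_2$. The gaps lie in $[\pi/2,2\pi]$. The initial states $\mathbf e_1$ and $\mathbf e_1+\mathbf e_2$ then produce identical data. They cannot both converge to zero, because $\det\Phi(t,0)\ge1$.

**Example 2. (Outputs that cannot share the load equally.)** Let $n=4$, let $T>0$ be arbitrary, and take $0<a<3$. Set

$$A_1=aI+\operatorname{diag}(1,1,1,-3),\qquad A_{j+1}=aI+\mathbf e_{j+1}\mathbf e_j^\top-\mathbf e_j\mathbf e_{j+1}^\top,\quad j\in[3].$$

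The matrices $A_2^\circ,A_3^\circ,A_4^\circ$ generate $\mathfrak{so}_4$, which acts irreducibly on the traceless symmetric matrices. Thus Assumption 2 holds.

The flows of $A_2^\circ,A_3^\circ,A_4^\circ$ are periodic, so $S\supset SO(4)$. Hence $S$ contains the four diagonal permutations of $e^{tA_1^\circ}$ for each $t\ge T$. Their product is $I$, so the test above gives $d=4$.

Every mode has trace $4a$ and logarithmic norm at most $a+1$. The first mode has exponents $(a+1,a+1,a+1,a-3)$. Therefore $J$ is the simplex

$$J=\Big\{\nu\in\mathbb R^4:\ \sum_i\nu_i=4a,\ \ \nu_i\le a+1\Big\}.$$

The point $\frac{4a}3(1,1,1,0)$ shows that $H=4a$.

For $m=2$, the two loads are $\nu_1^++\nu_3^+$ and $\nu_2^+$. When $\nu_d\le 0$, they sum to at least $4a$, and the second is at most $a+1$. The resulting lower bound is attained at $(a,2a,a,0)$ if $a\le1$, and at $(\frac{3a-1}2,a+1,\frac{3a-1}2,0)$ if $a\ge1$. The exact exponents in (6) are as follows.

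| $\operatorname{rank}D$ | $1$ | $2$ | $3$ or $4$ |
|---|---|---|---|
| $\Theta_m$ | $4a$ | $\max(2a,\,3a-1)$ | $4a/3$ |

For $a>1$ we have $\Theta_2>H/2$. The exponent is therefore not, in general, the entropy divided by the number of outputs.

## 8. Concluding Discussion

Under a generic Lie-algebraic condition, we characterised when dwell-time switching can stabilise a system from sampled outputs with known sampling instants. We also bounded the exponential trade-off between the sampling period and the tolerable time-varying Lipschitz uncertainty. The bounds coincide under the hypotheses of Theorem 1.IV, in which case an observer with one scalar state attains the optimal exponent.

The closest work is that of Katz et al. (2025), from which the problem is taken. Their conditions are computable and do not require Assumption 2. They are sufficient conditions for one observer structure and, by Proposition 1, apply only to systems that can also be stabilised in open loop. The gap between open-loop and feedback stabilisation by switching was studied in discrete time by Fiacchini et al. (2016) and by Jungers and Mason (2017). Savkin et al. (1999) characterise robust output-feedback stabilisability by controller switching, under integral quadratic constraints, through Riccati and dynamic programming equations. Our concern is instead the rate at which the optimal margin deteriorates with $h$.

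Xue and Guo (2002) proved limits on sampled-data feedback for scalar systems with an additive input and an unknown Lipschitz drift. Sums of unstable exponents are familiar from data-rate theorems (Nair and Evans, 2004), from stabilisation entropy (Colonius, 2012; Colonius and Hamzi, 2021) and from invariance entropy (Da Silva and Kawan, 2016). The volume comparison in Step 2 of Theorem 3 follows that tradition. For time-invariant plants, Qiu et al. (2013) relate multiplicative channel uncertainty to topological entropy and allocate capacity among the input channels. In our problem the plant has no additive input, and the exponents are themselves selected by the switching law. Example 2 shows that a volume argument alone does not give the right constant.

The integer $d$ comes from the notion of the type of a semigroup (San Martin and Tonelli, 1995). A related index governs the lower spectral radius in the work of Bochi and Morris (2015). The set $J$ is a projected and symmetrised continuous-time version of the joint spectrum of Breuillard and Sert (2021). Condition (3) is the dwell-time analogue of the Floquet-spectrum criterion for asymptotic null controllability of bilinear systems (Colonius and Kliemann, 2000). To the best of our knowledge, the constant (4), the law of Section 5 and the bounds of Theorem 3 are new.

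Three questions remain open.

- Theorem 3 uses time-varying nonlinearities. We do not know whether an adaptive law can improve the exponent when the $f_i$ are known to be time-invariant.
- We have not determined the exact exponent for non-dominated systems in which $p$ does not divide $d-1$. This case requires $n\ge5$.
- Every word satisfying (3) gives an upper bound on $\Theta_m$, but we provide no general algorithm for computing $d$ or $J$.
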